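# How Much Data Does an Offline Two-Player Zero-Sum Markov Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many logged trajectories are needed to find an $\epsilon$-approximate Nash equilibrium of a zero-sum Markov game with $S$ states, action sets of sizes $A$ and $B$, horizon $H$ and unilateral concentrability $C^*$. The best known guarantee is $C^*S(A+B)H^3/\epsilon^2$ times a logarithm. We show that the logarithm belongs in the denominator. Up to absolute constants, the minimax sample complexity is

$$\frac{C^*S(A+B)H^3}{\epsilon^2\,\log\Big(e+\dfrac{A+B}{\min\{A,\,B,\,H^3/\epsilon^2\}}\Big)} .$$

This holds when the larger action set has at least $\log^2(SH)$ elements, under mild conditions on $S$, $C^*$ and $\epsilon$. The upper bound comes from a pessimistic algorithm that first screens actions with a test that even good actions rarely pass. The lower bound uses games in which the opponent forces the learner to randomize.

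## 1 Introduction

In offline multi-agent reinforcement learning (RL), strategies must be computed from logs of past play. The basic competitive model is the two-player zero-sum Markov game, where the goal is an approximate Nash equilibrium (NE).

Cui and Du (2022a) showed that this goal is attainable when the logs cover an NE and all unilateral deviations from it. With $C^*$ denoting the corresponding density ratio, their main theorem gives duality gap $\widetilde O(\sqrt{C^*SABH^3/n})$ from $n\ge C^*SABH^4$ trajectories. Later work reduced $AB$ to $A+B$ (Cui and Du, 2022b; Yan et al., 2024). In the discounted setting, Yan et al. also proved a lower bound that matches up to logarithmic factors.

These algorithms pay at least as much as it costs to estimate the payoff of each equilibrium action. A learner may need less. If the covered equilibrium mixes over many actions, a small subset of them can support a strategy that is almost as good, and the learner can use whichever actions happen to have the most conclusive data. This leads to our question:

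> *What is the exact order of the sample complexity of offline zero-sum Markov games under unilateral concentration?*

### 1.1 Main Contributions

Write $\iota=\log(15SABH/\delta)$, where $\delta$ is the failure probability.

• First, we prove a lower bound with an explicit logarithmic factor (Theorem 3.1). It is stated for $C^*$ itself, and it holds even when the exploration policy is known.

• Second, we give an algorithm whose leading sample complexity term is

$$\frac{C^*SH^3}{\epsilon^2}\Big(\frac{A+B}{\Lambda}+\iota\Big),\qquad \Lambda=\log\Big(e+\frac{A+B}{\min\{A,B,H^3/\epsilon^2\}+\iota}\Big)\tag{1}$$

(Theorem 4.1). The confidence logarithm is now additive, and $A+B$ is divided by a factor that can be of order $\log(A+B)$. The same algorithm attains the finite-horizon form of the guarantee of Yan et al. (2024), with their clipped coefficient.

• Third, we show that the two bounds agree up to absolute constants under the conditions of Corollary 4.3. Our gain over Yan et al. is up to two logarithmic factors, and under those conditions no larger gain is possible.

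**Main Techniques.** Consider $A$ noisy arms with $m$ samples each, half of which fall short of a target value by $\Delta$. Split the samples into $L$ batches, and keep an arm only if all its batch averages reach the target. Informally, a good arm survives with probability $2^{-L}$, and a bad arm with probability $2^{-L}e^{-\Omega(\Delta\sqrt{mL})}$. Many arms survive even when $L$ is a small multiple of $\log A$, so the sample size is effectively multiplied by $\log A$. In a game, we run this test against every sparse mixed action of the opponent. This produces a small family of candidates, which we validate on fresh data and combine by the minimax theorem.

### 1.2 Related Work

**Offline zero-sum Markov games.** The closest work is Yan et al. (2024). For discounted games they obtain $\widetilde O\big(C_{\rm clip}S(A+B)/((1-\gamma)^3\epsilon^2)\big)$ without burn-in, where $C_{\rm clip}\le C^*$. Cui and Du (2022b) obtain $\widetilde O(C^*S(A+B)H^4/\epsilon^2)$ in finite horizon. We borrow their idea of attaching confidence bounds to mixed actions, and we keep one pessimistic recursion per player as in Cui and Du (2022a). Zhong et al. (2022) and Zhang et al. (2023) treat function approximation. Chen et al. (2026) prove fast rates for a KL-regularized gap, which is a different objective.

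**Offline single-agent RL.** Pessimism is nearly minimax optimal under single-policy coverage (Xie et al., 2021; Li et al., 2024). Our handling of trajectory data is a variant of the two-fold subsampling of Li et al. Zhang et al. (2024) show that stochastic policies can be certified in bandits with very few samples per arm.

**Other ingredients.** Our validation score is an exponential-moment score in the style of Catoni (2012). Sparsifying a mixed strategy by sampling is due to Althöfer (1994) and Lipton and Young (1994). Our error recursion uses the exponential utility of Howard and Matheson (1972). Finding one good arm among many has been studied under adaptive sampling (e.g., Gong and Sellke, 2023). Logarithmic gains over plug-in methods are also known for nonsmooth functionals (Cai and Low, 2011).

## 2 Preliminaries

### 2.1 Zero-Sum Markov Games

The game has a state set $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$, and a fixed initial state $s_1$. The transitions $P_h(\cdot|s,a,b)$ and the deterministic rewards $r_h(s,a,b)\in[0,1]$, for $h\in[H]$, are unknown.

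Let $\mu$ and $\nu$ be Markov strategies of the max player and the min player. We write $V_h^{\mu,\nu}(s)$ for the expected reward from timestep $h$ onward, and $d_h^{\mu,\nu}$ for the occupancy measure at timestep $h$. Put $V_h^{\mu,*}=\min_\nu V_h^{\mu,\nu}$ and $V_h^{*,\nu}=\max_\mu V_h^{\mu,\nu}$. An NE $(\mu^*,\nu^*)$ satisfies $V_1^{\mu^*,*}(s_1)=V_1^{*,\nu^*}(s_1)=V_1^*(s_1)$. The duality gap is

$$\mathrm{Gap}(\mu,\nu)=V_1^{*,\nu}(s_1)-V_1^{\mu,*}(s_1).$$

### 2.2 Offline Data and Coverage

The learner receives $n$ independent trajectories of an unknown Markov exploration policy $\rho$, where $\rho_h(\cdot|s)$ is a distribution on $\mathcal A\times\mathcal B$.

**Definition 2.1** (Cui and Du, 2022a). With the convention $0/0=0$, the unilateral concentrability is

$$C^*=\min_{\text{NE }(\mu^*,\nu^*)}\ \max_{h,s,a,b,\mu,\nu}\ \frac{d_h^{\mu^*,\nu}(s,a,b)\vee d_h^{\mu,\nu^*}(s,a,b)}{d_h^\rho(s,a,b)} .$$

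Following Yan et al. (2024), $C_{\rm clip}$ is defined in the same way, with the numerator capped at $1/(S(A+B))$. As they note, $C^*\ge A\vee B$ always holds.

**Notations.** We write $M=A+B$, $x_+=x\vee0$ and $x_-=(-x)_+$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. For a vector $m$ and a set $F$, the vector $m\mathbf 1_F$ equals $m$ on $F$ and is zero elsewhere.

## 3 Impossibility Results

By symmetry we may take $A\ge B$. The hard games contain two kinds of columns. One rarely logged column hides which rows are good. The other columns force the learner to spread its mass, so that a few lucky rows are not enough.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $A\ge B\ge2$, let $A,S,H\ge3$, let $C\ge6A$, and let $0<\epsilon\le c_0H/\log A$. Put $k_0=\min\{B,(S^2\wedge H)H^2/\epsilon^2\}$. If*

$$n\le\frac{c_0\,CSAH^3}{\epsilon^2\log(e+A/k_0)},$$

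*then for every algorithm there are a game and an exploration policy with $C^*\le C$ on which $\mathbb P(\mathrm{Gap}>\epsilon)>1/10$.*

*Proof.* Set

$$T=\Big\lfloor\frac{H-1}2\Big\rfloor,\quad G=(S-2)\wedge\lfloor\sqrt T\rfloor,\quad p=\frac{G^2}{12T},\quad u=\frac{pT}{G+1},\quad \beta=\frac{2\cdot10^5\,\epsilon}{GH}.$$

Then $T\ge H/4$ and $G/24\le u\le G/12$. For small $c_0$ we also have $G\beta\le1/50$. Let $K$ be the largest power of two not exceeding $\min\{B/2,A/3,\beta^{-2}\}$, and let $I=K\lfloor A/(3K)\rfloor$. Then $K\gtrsim k_0$ and $A/6\le I\le A/3$.

**Step 1: dynamics.** States have levels $x\in\{0,\dots,G+1\}$. Levels $0$ and $G+1$ are single absorbing states. Each interior level has $\lfloor(S-2)/G\rfloor$ states, so there are at least $S/6$ interior states. Any remaining states are never reached.

Timestep $1$ leads to a uniform interior state. Timesteps $2,\dots,T+1$ are *active*. A *site* is a pair $(h,s)$ with $h$ active and $s$ interior, and actions matter only at sites.

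At a site, each action pair has a *tilt* $t\in[-1,1]$. The level rises by one with probability $p(1+t)/2$, falls by one with probability $p(1-t)/2$, and otherwise stays. The next state is uniform within the resulting level.

Active timesteps pay reward $1$, with one exception given below. During the following $T$ timesteps the state is frozen and pays $x/(G+1)$. All other rewards are zero.

**Step 2: actions.** The *main rows* form $I$ blocks $\{(i,+),(i,-),(i,0)\}$. Each site has its own hidden vector $\theta\in\{+,-\}^I$, and the rows $(i,\theta_i)$ are called *good*. Take a $K\times K$ Hadamard matrix whose first column is all ones, and assign $I/K$ blocks to each of its rows. The columns of the game are as follows.

- Column $b_0$ has tilt $0$ in every row.
- Column $b_1$ has tilt $0$ at $(i,\theta_i)$, tilt $-\beta$ at $(i,-\theta_i)$, and tilt $\beta$ at $(i,0)$. At $(i,0)$ its reward is $1-2u\beta$.
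- For each nonconstant Hadamard column there are two *forcing* columns. Their tilts on a block are the assigned Hadamard entry and its negative.

Spare rows copy $(1,0)$ and are counted in block $1$. Spare columns copy $b_0$.

Let $\mu^*$ be uniform on the good rows at sites, and uniform on the rows $(i,+)$ elsewhere. Let $\nu^*$ always play $b_0$. If either player follows these strategies, the mean tilt is zero and every active reward is $1$. The level is then a martingale, so $(\mu^*,\nu^*)$ is an NE from every state.

At a site, the advantage $r_h+P_hV^*_{h+1}-V_h^*$ equals $ut$ minus the reward reduction. In column $b_1$ it is $0$ on good rows and $-u\beta$ on all other rows.

**Step 3: coverage.** At every $(h,s)$, let $\rho$ put mass $1/(CI)$ on each pair consisting of a main row and a column other than $b_0$. This uses mass $3(B-1)/C\le1/2$. Spread the rest evenly over column $b_0$, whose entries then have mass at least $1/(2A)\ge1/C$.

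The mean tilt under $\rho$ is also zero. Hence $\rho$ and all unilateral deviations share the state distributions $d_h^0$ of the untilted walk, and $C^*\le C$. Neither $\rho$ nor the rewards depend on the hidden vectors.

The untilted kernel on interior states is symmetric and substochastic, so $d_h^0(s)\le6/S$ at every site. The mean of $x(G+1-x)$ starts at $(G+1)(G+2)/6$ and drops by at most $p$ per step, so it stays above $(G+1)^2/12$. This function vanishes at the absorbing levels and is at most $(G+1)^2/4$. The walk is therefore interior with probability at least $1/3$ at each active timestep.

**Step 4: one site.** Draw all hidden signs independently and uniformly. The likelihood factorizes over the signs, so they remain independent given the data. Fix a site, and let $\Xi_i$ be the log-likelihood ratio of the true $\theta_i$ against its flip.

A trajectory contributes to $\Xi_i$ only if it plays $((i,\pm),b_1)$ at this site and then changes level. This has probability at most $p_0=72p/(CSA)$. Conditionally on this event, the contribution has absolute value at most $2\beta$. Its conditional mean is a Kullback–Leibler divergence between coins of bias $1/2$ and $(1-\beta)/2$, in one order or the other, so it lies in $[0,\beta^2]$. For $1\le\gamma\le1/(2\beta)$, Chernoff's method gives

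$$\mathbb P(|\Xi_i|>1)\le2\exp(-\gamma+5np_0\gamma^2\beta^2).$$

Choose $\gamma=2\log(2^{14}A/K)\lesssim\log(e+A/k_0)$, which is admissible by the bound on $\epsilon$. Since $p_0\beta^2\lesssim\epsilon^2/(CSAH^3)$, the bound on $n$ gives $10np_0\gamma\beta^2\le1$. Thus

$$\mathbb P(|\Xi_i|>1)\le2^{-13}K/A.\tag{2}$$

Let $\mu$ be the max player's output, and let $\mu_i$ be its mass on block $i$ at this site. Call the site *bad* if some column has mean advantage at most $-u\beta/8$ against $\mu$.

Suppose the site is not bad. Column $b_1$ shows that $\mu(\text{good})>7/8$. The forcing columns show that all nonconstant Hadamard coefficients of $\mu$ are below $\beta/8$ in absolute value. Parseval's identity then gives

$$\sum_i\mu_i^2\le\frac{1+K\beta^2/64}{K}\le\frac2K .$$

Let $\mathcal E$ be the event $\sum_i\mu_i^2\le2/K$, which is determined by the output. When $|\Xi_i|\le1$, each value of $\theta_i$ has posterior probability at most $3/4$. By Cauchy–Schwarz and (2),

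$$\mathbb E[\mathbf 1_{\mathcal E}\,\mu(\text{good})]\le\frac34+\sqrt{\frac2K\sum_i\mathbb P(|\Xi_i|>1)}\le\frac{49}{64}.$$

By Markov's inequality, the site is bad with probability at least $1/8$.

**Step 5: exploiting bad sites.** Weight the sites by $d_h^0(s)$, and let $\Psi\in[0,1]$ be the weighted fraction of bad sites. Then $\mathbb E\Psi\ge1/8$, so $\mathbb P(\Psi\ge1/40)\ge4/39>1/10$. On this event, the untilted walk visits at least $T/120$ bad sites in expectation.

At each bad site, let $\nu$ mix an offending column with $b_0$ so that the mean advantage is exactly $-u\beta/8$. Elsewhere let it play $b_0$. All mean tilts under $(\mu,\nu)$ are then at most $\beta$ in absolute value. The law of the state sequence therefore has divergence at most $Tp\beta^2=G^2\beta^2/12$ from the untilted law.

By Pinsker's inequality, the total variation distance is at most $1/240$. So $(\mu,\nu)$ visits at least $T/240$ bad sites in expectation. Summing the advantages gives

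$$\mathrm{Gap}\ge V_1^*(s_1)-V_1^{\mu,\nu}(s_1)\ge\frac{u\beta}8\cdot\frac T{240}\ge\frac{GH\beta}{184320}>\epsilon .$$

This happens with probability above $1/10$ on average over the hidden signs, and hence for some fixed choice of them. ∎

## 4 A Matching Algorithm under Unilateral Concentration

We describe the computation for the max player. The min player's strategy is obtained by exchanging the roles and replacing $r$ with $1-r$. The algorithm takes $\epsilon$ and $\delta$ as inputs. It is not given $C^*$, $C_{\rm clip}$ or $\rho$.

### 4.1 Screening and Certification

The parameters are

$$\kappa=\frac{\epsilon}{100H^2},\qquad \ell=\Big\lceil\frac1{\kappa^2H}\Big\rceil,\qquad k=\min\{A,B,\ell\},\qquad R=\frac M{k+\iota},$$

$$L=1\vee\Big\lfloor\frac{\log_2R}{12}\Big\rfloor,\qquad K=B\wedge8^L\ell,\qquad j=\lfloor MR^{-1/3}\rfloor .$$

For $\epsilon\le H$ we have $\kappa H\le1/100$, $L\le\iota$ and $L\asymp\Lambda$, with $\Lambda$ as in (1). Let $\mathcal N$ be the set of distributions on $\mathcal B$ supported on at most $K$ actions.

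**Data splitting.** Assume that $n$ is even, and split the trajectories into two halves. Let $n'_h(s,a,b)$ be the visit counts in the first half. Let $m_h(s,a)$ be the largest multiple of $L$ not exceeding $\frac18(\min_bn'_h(s,a,b)-5\iota)_+$.

For each $(h,s,a,b)$, the first $m_h(s,a)$ transitions in the second half form the *screening sample*. The next $m_h(s,a)$ form the *validation sample*. If there are too few transitions, the algorithm returns an arbitrary strategy.

Now fix $(h,s)$ and a continuation value $\underline V_{h+1}$. Write $m_a=m_h(s,a)$ and $\mathcal A_+=\{a:m_a>0\}$. Each sampled transition gives a return $r_h(s,a,b)+\underline V_{h+1}(s')\in[0,H]$. Denote the screening returns by $X^i_{ab}$ and the validation returns by $Y^i_{ab}$, for $i\le m_a$.

**Screening.** Put $\tilde m_a=m_a\wedge L\ell$, $\ell_a=\tilde m_a/L$ and $f(x)=x-5\kappa x^2$. For $a\in\mathcal A_+$, divide the first $\tilde m_a$ screening returns of each pair $(a,b)$ into $L$ batches of size $\ell_a$. Let $U^t_{ab}$ be the average of $f(X^i_{ab})$ over batch $t$. Draw independent centered Gaussians $\xi_a^t$ with standard deviation $4LH/\ell_a$. The survivors against $\nu$ at threshold $\tau$ are

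$$\mathcal T(\nu,\tau)=\Big\{a\in\mathcal A_+:\ \sum_b\nu_bU^t_{ab}+\xi_a^t\ge\tau\ \text{ for all }t\in[L]\Big\}.$$

**Candidates.** A candidate is a nonzero integer vector $w$ with $0\le w\le m$, together with a cost $D(w)$. There are two kinds.

- *Plain candidates* are the vectors $m\mathbf 1_F$ with $\emptyset\ne F\subseteq\mathcal A_+$. The cost is $\iota+|F|\log(e^2A/|F|)$.
- *Screened candidates* are the distinct nonzero vectors $\tilde m\mathbf 1_{\mathcal T(\nu,\tau)\setminus F}$ with $\nu\in\mathcal N$, $\tau\in\mathbb R$ and $|F|\le j$. The cost is $\iota$ plus the logarithm of the number of screened candidates.

A vector of both kinds is listed twice. Since $\binom Ai\le(eA/i)^i$, we have

$$\sum_we^{-D(w)}\le2e^{-\iota}.\tag{3}$$

**Certification.** For a target value $v$, define the score

$$Z_b(w,v)=\sum_a\sum_{i\le w_a}\Big[(Y^i_{ab}-v)-\kappa(Y^i_{ab}-v)^2\Big]-\frac{4D(w)}\kappa .$$

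A distribution $\alpha$ on candidates *certifies* $v$ if $\sum_w\alpha(w)Z_b(w,v)\ge0$ for every $b$. The set of certified values is closed.

> **Algorithm 1: Screened Pessimistic Value Iteration**
>
> 1. Split the data and set $\underline V_{H+1}=0$.
> 2. For $h=H,\dots,1$ and each $s\in\mathcal S$:
>    - Form the candidates from the screening sample.
>    - Let $\underline V_h(s)$ be the largest certified value in $[0,H-h+1]$, with certificate $\alpha$. Set $\hat\mu_h(a|s)\propto\sum_w\alpha(w)w_a$.
>    - If no such value exists, set $\underline V_h(s)=0$ and let $\hat\mu_h(\cdot|s)$ be uniform.
> 3. Compute $\hat\nu$ symmetrically and output $(\hat\mu,\hat\nu)$.

### 4.2 Sample Complexity

**Theorem 4.1.** *There is an absolute constant $c_1$ such that, for all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 1 achieves $\mathrm{Gap}(\hat\mu,\hat\nu)\le\epsilon$ with probability at least $1-\delta$ whenever*

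$$n\ge c_1C^*S\left[\frac{H^3}{\epsilon^2}\Big(\frac{A+B}\Lambda+\iota\Big)+\frac{(A+B)H^2\iota}\epsilon\right].\tag{4}$$

*The same conclusion holds whenever*

$$n\ge c_1C_{\rm clip}S(A+B)H^3\iota/\epsilon^2.\tag{5}$$

*Proof Sketch.* A union bound over the candidates shows that certified values are pessimistic. Conversely, suppose a target value is not certified. By the minimax theorem, a single mixed action of the opponent then defeats every candidate.

Plain candidates alone would bound the count-weighted excess payoff against this action by $O((A+\iota)/\kappa)$. The survivors represent a $2^{-L}$ share of that excess, and their cost is small enough to absorb the factor $2^L$. This improves the leading term to $O((M/L+\iota)/\kappa)$. An exponential-utility recursion then sums the errors over timesteps, at a total variance cost of $O(\kappa H^2)$. Appendix A gives the full proof. ∎

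**Remark 4.2.** The guarantee is statistical. There can be exponentially many candidates, and we do not claim polynomial running time. The constants are large and have not been optimized.

### 4.3 The Minimax Sample Complexity

Let $n^*(\epsilon)$ be the least $n$ for which some algorithm achieves $\mathrm{Gap}\le\epsilon$ with probability at least $9/10$ on every instance with $C^*\le C$.

**Corollary 4.3.** *Let $A\ge B\ge2$, $A,S,H\ge3$, $C\ge6A$, $A\ge\log^2(SH)$ and $\epsilon\le c_0H/\log^2(SAH)$. Suppose that $S\ge\sqrt H$ or $\epsilon\le H/\sqrt B$. Then*

$$n^*(\epsilon)\asymp\frac{CSAH^3}{\epsilon^2\log\big(e+A/\min\{B,H^3/\epsilon^2\}\big)}.$$

*Proof.* Under either alternative, $k_0=\min\{B,H^3/\epsilon^2\}$, so Theorem 3.1 gives the lower bound.

For the upper bound take $\delta=1/10$. Then $\iota\lesssim\sqrt A$, and since $k_0\ge1$ this gives $\Lambda\asymp\log(e+A/k_0)$. We also have $\iota\lesssim A/\Lambda$ and $\epsilon\iota\Lambda\lesssim H$. The term containing $1/\Lambda$ therefore dominates (4). ∎

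The corollary separates two regimes. If $B\le\sqrt A$, the complexity is $CSAH^3/(\epsilon^2\log A)$. Square games have this same complexity when $H^3/\epsilon^2\le\sqrt A$. Once $H^3/\epsilon^2\ge A$, their complexity is $CSAH^3/\epsilon^2$, with no logarithm.

## 5 Conclusion

We have determined the sample complexity of offline zero-sum Markov games up to absolute constants over a broad range of parameters. Three questions remain open.

- For very small action sets, the additive term $\iota$ in (4) leaves a logarithmic gap.
- Our bounds can also differ logarithmically when $\epsilon$ is within logarithmic factors of $H$, or when both $S<\sqrt H$ and $\epsilon>H/\sqrt B$.
- We do not know whether a polynomial-time algorithm can attain (4).

## Appendix A: Proofs in Section 4

We analyze the max player. The argument for the min player is identical after exchanging the roles.

### A.1 Concentration and Pessimism

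**Lemma A.1** (Counts). *With probability at least $1-3SABHe^{-\iota}$, the second half contains all the transitions that the algorithm requests, and*

$$m_h(s,a)+2\iota\ge\frac n{32}\min_bd_h^\rho(s,a,b)\qquad\text{for all }h,s,a.\tag{6}$$

*Proof.* The counts $n'$ and $n''$ of a tuple in the two halves are binomial with mean $\bar n=nd_h^\rho(s,a,b)/2$. By Chernoff's method with exponent $\pm1$, each of the inequalities

$$n'\le2\bar n+\iota,\qquad n'\ge\bar n/2-\iota,\qquad n''\ge\bar n/2-\iota$$

fails with probability at most $e^{-\iota}$. The first and third give $n''\ge(n'-5\iota)_+/4\ge2m_h(s,a)$. The second gives (6), because $L\le\iota$. The same event serves both players. ∎

The second half can be generated as follows. Draw in advance an infinite i.i.d. sequence from each $P_h(\cdot|s,a,b)$, and let the $i$-th visit to that tuple use the $i$-th entry. We analyze the version of the algorithm that reads these sequences directly. It coincides with Algorithm 1 on the event of Lemma A.1.

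In this version, the samples and Gaussians of timestep $h$ are independent of the first half and of $\underline V_{h+1}$. We fix $(h,s)$ and condition on the latter two.

Let $Y_{ab}=r_h(s,a,b)+\underline V_{h+1}(s')$ with $s'\sim P_h(\cdot|s,a,b)$. Fix a target $\bar v\in[0,H]$ that does not depend on the samples or Gaussians of timestep $h$. It will be chosen in Lemma A.7. Define the $A\times B$ matrices

$$g_{ab}=\mathbb E(Y_{ab}-\bar v)^2,\qquad q^{(\gamma)}_{ab}=\mathbb E(Y_{ab}-\bar v)-\gamma\kappa g_{ab}.$$

Their rows are written $g_a$ and $q_a^{(\gamma)}$. The entries of $q^{(\gamma)}$ are nonincreasing in $\gamma\ge0$ and are at most $H$.

**Lemma A.2** (Concentration). *With probability at least $1-4Be^{-\iota}$, every candidate $w$ and every column $b$ satisfy*

$$Z_b(w,v)\le\sum_aw_a(\mathbb EY_{ab}-v)\quad\text{for all }v,\tag{7}$$

$$Z_b(w,\bar v)\ge\sum_aw_aq^{(3)}_{ab}-\frac{5D(w)}\kappa .\tag{8}$$

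*Proof.* Condition also on the screening step, which fixes the candidates. Fix $w$ and $b$, and write $D=D(w)$. List the returns used by $Z_b(w,\cdot)$ as $Y_1,\dots,Y_N$. Put $v_0=\frac1N\sum_i\mathbb EY_i$ and $W=\sum_i(Y_i-v_0)$.

Let $y_i=\kappa(Y_i-v_0)/2$. Lemma B.4 gives $\mathbb E\exp\sum_i(y_i-y_i^2)\le\prod_i(1+\mathbb Ey_i)\le1$. So with probability at least $1-e^{-D}$,

$$W\le\frac\kappa2\sum_i(Y_i-v_0)^2+\frac{2D}\kappa .$$

For every $v$ we have $\sum_i(Y_i-v_0)^2\le\sum_i(Y_i-v)^2+W^2/N$, and $W^2/N\le H|W|$. If $W>0$, we absorb this last term using $\kappa H\le1$ and obtain

$$W\le\kappa\sum_i(Y_i-v)^2+\frac{4D}\kappa .$$

This inequality is trivial when $W\le0$, and it is equivalent to (7).

Next let $\psi=(Y_{ab}-\bar v)-\kappa(Y_{ab}-\bar v)^2$. Then $|\kappa\psi|\le1$ and $\mathbb E\psi^2\le2g_{ab}$, so

$$\mathbb Ee^{-\kappa\psi}\le1-\kappa\mathbb E\psi+2\kappa^2g_{ab}\le\exp\big(-\kappa q^{(3)}_{ab}\big).$$

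By independence and Markov's inequality, (8) fails with probability at most $e^{-D}$. A union bound using (3) finishes the proof. ∎

**Lemma A.3** (Pessimism). *If (7) holds at every $(h,s)$, then $\underline V_h\le V_h^{\hat\mu,*}$ for all $h$.*

*Proof.* Averaging (7) over the certificate gives $\underline V_h(s)\le\sum_a\hat\mu_h(a|s)\,\mathbb EY_{ab}$ for every $b$. The same inequality is trivial when $\underline V_h(s)=0$. The claim follows by backward induction. ∎

### A.2 Analysis of the Screening Step

Write $\mathcal T(\nu)=\mathcal T(\nu,f(\bar v))$. For fixed $\nu$, let $\phi_a(\nu)=\mathbb P(a\in\mathcal T(\nu))$. Define the gain and the loss of row $a$ by

$$J_a^+(\nu)=\tilde m_a\big(q_a^{(6)}\nu\big)_+,\qquad J_a^-(\nu)=\tilde m_a\big(q_a^{(4)}\nu\big)_- .$$

At most one of them is positive, and

$$\tilde m_a\,q_a^{(4)}\nu\ge J_a^+(\nu)-J_a^-(\nu).\tag{9}$$

**Lemma A.4** (Survival probabilities). *For every $a\in\mathcal A_+$ and every distribution $\nu$ on $\mathcal B$:*

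*(a) if $J_a^+(\nu)>0$, then $\phi_a(\nu)\ge2^{-L-1}$;*

*(b) $J_a^-(\nu)\,\phi_a(\nu)\lesssim2^{-L}\big(\frac1{\kappa L}+LH\big)$.*

*Proof.* Let $X=\sum_b\nu_bU^1_{ab}+\xi_a^1-f(\bar v)$ and $\pi=\mathbb P(X\ge0)$. The batches are independent, so $\phi_a(\nu)=\pi^L$.

Put $\vartheta=1-10\kappa\bar v\in[0.9,1]$. Since $f(x)-f(\bar v)=\vartheta(x-\bar v)-5\kappa(x-\bar v)^2$, we have

$$\mathbb EX=\vartheta\,q_a^{(5/\vartheta)}\nu,\qquad 5\le5/\vartheta\le6 .$$

The function $f$ is $1$-Lipschitz on $[0,H]$, so $\sigma^2=\mathrm{Var}(X)$ satisfies

$$(4LH/\ell_a)^2\le\sigma^2\le g_a\nu/\ell_a+(4LH/\ell_a)^2 .$$

Apart from the Gaussian, $X-\mathbb EX$ is a sum of independent centered terms bounded by $H/\ell_a$. With $\Phi$ the standard normal distribution function, Lemma B.1 gives

$$|\pi-\Phi(\mathbb EX/\sigma)|\le\frac1{4L}.$$

(a) Here $\mathbb EX\ge0$, so $\pi^L\ge2^{-L}(1-\frac1{2L})^L\ge2^{-L-1}$.

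(b) Assume $q_a^{(4)}\nu<0$. Put $y=-\mathbb EX$ and $t=y/\sigma$. Then

$$2y\ge|q_a^{(4)}\nu|+\kappa g_a\nu .\tag{10}$$

If $t\le2$, convexity gives $\Phi(-t)\le\frac12-\frac t5$, and so $(2\pi)^L\le e^{1/2-2Lt/5}$. If $t>2$, Chebyshev's inequality gives $\pi\le t^{-2}$, and so $(2\pi)^L\le4\cdot2^{-L}/t^2$. In both cases $(2\pi)^L\lesssim1\wedge(Lt)^{-2}$. Using (10),

$$y\,(2\pi)^L\lesssim\frac{g_a\nu}{\ell_aL^2y}+\Big(y\wedge\frac{16H^2}{\ell_a^2y}\Big)\le\frac2{\kappa\ell_aL^2}+\frac{4H}{\ell_a}.$$

Finally, (10) also gives $J_a^-(\nu)\le2L\ell_ay$, which proves (b). ∎

Let $R_0$ be a sufficiently large absolute constant.

**Lemma A.5** (Uniformity). *Suppose $R\ge R_0$ and $k=B\wedge\ell$. Then every screened candidate, and every plain candidate with $|F|\le j$, has cost $O(MR^{-1/3}\log R)$. Moreover, with probability at least $1-2e^{-\iota}$, for both signs and for all $\nu\in\mathcal N$ and $y\ge0$,*

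$$\Big|\sum_a\big(\mathbf 1\{a\in\mathcal T(\nu)\}-\phi_a(\nu)\big)\,\mathbf 1\{J_a^\pm(\nu)>y\}\Big|\le j.\tag{11}$$

*Proof.* We have $2^L\le R^{1/12}$, $\iota\le M/R$ and $K\le8^Lk\le MR^{-3/4}$. Since $R\le M$, we also have $j\ge MR^{-1/3}/2$.

Fix the screening data and a set of $K$ columns containing the support of $\nu$. The set $\mathcal T(\nu,\tau)$ is determined by at most $M(L+1)$ affine inequalities in the $K+1$ variables $(\nu,\tau)$. For each sign, the same is true of the set $\{a\in\mathcal T(\nu):J_a^\pm(\nu)>y\}$ in the variables $(\nu,y)$. By Lemma B.2, each of these three families has at most $e^{D_0}$ members, where

$$D_0=\log\binom BK+(K+2)\log\frac{eM(L+1)}{K+2}\le4K\log\frac{2eML}K\lesssim MR^{-3/4}\log R .$$

There are at most $(eM/j)^j$ sets $F$ with $|F|\le j$. All the costs in question are therefore at most $\iota+D_0+j\log(e^2M/j)\lesssim MR^{-1/3}\log R$.

The screening data of different rows are independent. By Lemma B.3, with the stated probability the left side of (11) is uniformly

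$$O\big(\sqrt{A(D_0+\iota)}\big)=O\big(MR^{-3/8}\sqrt{\log R}\big).$$

This is at most $j$ when $R_0$ is large enough. ∎

**Lemma A.6** (Key inequality). *Assume that (11) holds if the hypotheses of Lemma A.5 are met. Let $\nu$ be any distribution on $\mathcal B$, and put $z=q^{(3)}\nu$. Suppose that*

$$\langle w,z\rangle\le5D(w)/\kappa\quad\text{for every candidate }w.\tag{12}$$

*Then every real vector $x$ with $0\le x\le m$ satisfies*

$$\langle x,q^{(6)}\nu\rangle\le5\kappa H\|x\|_1+O\Big(\frac{M/L+\iota}\kappa+MLH\Big).$$

*Proof.* For $F\subseteq\mathcal A$, apply (12) to the plain candidate on $\{a\in F:m_az_a>0\}$, if this set is nonempty. The plain cost increases with the size of the set, so

$$\sum_{a\in F}m_a(z_a)_+\le\frac5\kappa\Big(\iota+|F|\log\frac{e^2A}{|F|}\Big).\tag{13}$$

If $R<R_0$, then $L=O(1)$. If $k=A$, then $L\lesssim M/A$. In either case $A\lesssim M/L$, and (13) with $F=\mathcal A$ proves the lemma. We may therefore assume that Lemma A.5 applies.

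**Step 1: survivors represent the gains.** Fix $\nu'\in\mathcal N$, and abbreviate $\mathcal T=\mathcal T(\nu')$ and $J_a^\pm=J_a^\pm(\nu')$. Let $N(y)=\#\{a:J_a^+>y\}$. Lemma A.4(a) and (11) give

$$N(y)\le2^{L+1}\Big(\#\{a\in\mathcal T:J_a^+>y\}+\big(j\wedge N(y)\big)\Big),$$

where the case $N(y)\le j$ is trivial. Let $F_+$ consist of the $j$ rows with the largest positive gains, or all rows with positive gain if there are fewer. Integrating over $y\ge0$ gives

$$\sum_aJ_a^+\le2^{L+1}\Big(\sum_{a\in\mathcal T}J_a^++\sum_{a\in F_+}J_a^+\Big).\tag{14}$$

**Step 2: survivors carry little loss.** Define $F_-\subseteq\mathcal T$ in the same way from the $j$ largest positive losses in $\mathcal T$. By (11),

$$\#\{a\in\mathcal T\setminus F_-:J_a^->y\}=\big(\#\{a\in\mathcal T:J_a^->y\}-j\big)_+\le\sum_a\phi_a(\nu')\mathbf 1\{J_a^->y\}.$$

Integrating and applying Lemma A.4(b) gives

$$\sum_{a\in\mathcal T\setminus F_-}J_a^-\lesssim2^{-L}M\Big(\frac1{\kappa L}+LH\Big).\tag{15}$$

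Put $z'=q^{(4)}\nu'$. Gains vanish on $F_-$ and losses vanish on $F_+$. Combining (9), (14) and (15),

$$\sum_aJ_a^+\le2^{L+1}\Big(\sum_{a\in\mathcal T\setminus F_-}\tilde m_az_a+\sum_{a\in F_+}\tilde m_az_a+2\sum_a\tilde m_a(z'_a-z_a)_+\Big)+O\Big(\frac M{\kappa L}+MLH\Big).$$

The first sum on the right is bounded by (12) for a screened candidate, and the second by (13). By Lemma A.5, both are at most $O(MR^{-1/3}\log R/\kappa)$. Also $2^LR^{-1/3}\log R\le R^{-1/4}\log R\lesssim1/L$. Hence, for every $\nu'\in\mathcal N$,

$$\sum_aJ_a^+(\nu')\le2^{L+2}L\ell\sum_a(z'_a-z_a)_++O\Big(\frac M{\kappa L}+MLH\Big).\tag{16}$$

**Step 3: sparsifying the opponent.** If $K=B$, take $\nu'=\nu$, so that $z'\le z$.

Otherwise $K=8^L\ell$. Keeping the data fixed, let $\nu'$ be the empirical distribution of $K$ independent draws from $\nu$. Then $z'_a$ has mean $z_a-\kappa g_a\nu$. Its variance is at most $4g_a\nu/K$, because $(q^{(4)}_{ab})^2\le4g_{ab}$. Lemma B.4 gives $\mathbb E(z'_a-z_a)_+\le1/(\kappa K)$, which also holds trivially if $g_a\nu=0$. The first term on the right of (16) therefore has mean at most $4ML4^{-L}/\kappa\le4M/(\kappa L)$.

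Each $J_a^+$ is convex. By Jensen's inequality, in both cases

$$\sum_a\tilde m_a\big(q_a^{(6)}\nu\big)_+\lesssim\frac M{\kappa L}+MLH.\tag{17}$$

**Step 4: heavy rows.** Let $F=\{a:x_a>L\ell\}$. Outside $F$ we have $x_a\le\tilde m_a$, so (17) bounds the contribution of those rows. Moreover $L|F|\le\|x\|_1/\ell\le\kappa^2H\|x\|_1$. By (13) and Lemma B.4,

$$\sum_{a\in F}x_aq_a^{(6)}\nu\le\frac5\kappa\Big(\iota+2\sqrt{A|F|}\Big)\le\frac5\kappa\Big(\iota+\frac AL+L|F|\Big)\le\frac5\kappa\Big(\iota+\frac ML\Big)+5\kappa H\|x\|_1 .$$

Adding the two contributions proves the lemma. ∎

### A.3 Proof of Theorem 4.1

Let $\mu^*$ belong to an NE attaining $C^*$ under condition (4), or $C_{\rm clip}$ under condition (5). Put $p_h(s)=\max_\nu d_h^{\mu^*,\nu}(s)$.

The min player can reach $s$ with probability $p_h(s)$ and then play any column. In the two cases, respectively, this gives

$$\min_bd_h^\rho(s,a,b)\ge\frac{p_h(s)\mu_h^*(a|s)}{C^*},\qquad \min_bd_h^\rho(s,a,b)\ge\frac{\big(p_h(s)\mu_h^*(a|s)\big)\wedge\frac1{SM}}{C_{\rm clip}}.\tag{18}$$

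Let $\Gamma=c_2\big((M/L+\iota)/\kappa+MH\iota\big)$ for a large absolute constant $c_2$. Define the deterministic, possibly infinite, quantities

$$\zeta_h(s)=\begin{cases}6\kappa H+\dfrac{32C^*\Gamma}{n\,p_h(s)}&\text{under (4)},\\[3mm] \kappa H+\dfrac{544\,\iota}{\kappa n}\displaystyle\sum_a\frac{\mu_h^*(a|s)}{\min_bd_h^\rho(s,a,b)}&\text{under (5)}.\end{cases}$$

Finally, put $\lambda=18\kappa$.

**Lemma A.7** (One step). *Define $\bar v$ by*

$$e^{-\lambda\bar v}=1\wedge\Big(\max_b\sum_a\mu_h^*(a|s)\,\mathbb Ee^{-\lambda Y_{ab}}+\lambda\zeta_h(s)\Big).$$

*If (6) and the events of Lemmas A.2 and A.5 hold for this target, then $\underline V_h(s)\ge\bar v$.*

*Proof.* The target depends on the data only through $\underline V_{h+1}$, and it lies in $[0,H-h+1]$. There is nothing to prove if $\bar v=0$, so assume $\bar v>0$.

By Lemma B.4, $x-6\kappa x^2\ge(1-e^{-\lambda x})/\lambda$ for $|x|\le H$. Hence, for every $b$,

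$$\sum_a\mu_h^*(a|s)\,q^{(6)}_{ab}\ge\frac1\lambda\Big(1-e^{\lambda\bar v}\big(e^{-\lambda\bar v}-\lambda\zeta_h(s)\big)\Big)\ge\zeta_h(s).\tag{19}$$

Suppose that $\bar v$ is not certified. The minimax theorem gives a distribution $\nu$ with $\sum_b\nu_bZ_b(w,\bar v)<0$ for every candidate $w$. If there are no candidates, take any $\nu$. By (8), this $\nu$ satisfies (12).

*Under (4).* Put $N=np_h(s)/(32C^*)$ and $x_a=\big(N\mu_h^*(a|s)\big)\wedge m_a$. By (6) and (18), $0\le N\mu_h^*(a|s)-x_a\le2\iota$. Lemma A.6 and $L\le\iota$ give

$$N\sum_a\mu_h^*(a|s)\,q_a^{(6)}\nu\le\langle x,q^{(6)}\nu\rangle+2AH\iota\le5\kappa HN+\Gamma<N\zeta_h(s).$$

This contradicts (19).

*Under (5).* Applying (13) to singletons gives $m_a(z_a)_+\le15\iota/\kappa$. Since $z_a\le H\le1/\kappa$, inequality (6) yields

$$\frac n{32}\min_bd_h^\rho(s,a,b)\,(z_a)_+\le\frac{17\iota}\kappa .$$

Thus $\sum_a\mu_h^*(a|s)q_a^{(6)}\nu\le\zeta_h(s)-\kappa H$, which again contradicts (19). ∎

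*Proof of Theorem 4.1.* The events of Lemmas A.1, A.2 and A.5 hold for both players and all $(h,s)$, except with probability at most

$$\big(3SABH+6SH(A+B)\big)e^{-\iota}\le\delta .$$

We work on their intersection. Let $\nu$ be the deterministic strategy that plays a maximizing column in Lemma A.7 at each $(h,s)$. With the data held fixed, that lemma gives

$$e^{-\lambda\underline V_h(s)}\le\mathbb E_{\mu^*,\nu}\Big[e^{-\lambda r_h}e^{-\lambda\underline V_{h+1}(s_{h+1})}\,\Big|\,s_h=s\Big]+\lambda\zeta_h(s).$$

Put $\Omega=\mathbb E_{\mu^*,\nu}\sum_h\zeta_h(s_h)$. Unrolling the recursion and using $e^{-\lambda r_h}\le1$,

$$e^{-\lambda\underline V_1(s_1)}\le\mathbb E_{\mu^*,\nu}\,e^{-\lambda\sum_hr_h}+\lambda\Omega .$$

The expectation on the right is at least $e^{-\lambda H}\ge1/2$. By Hoeffding's lemma and $V_1^{\mu^*,\nu}(s_1)\ge V_1^*(s_1)$, it is at most $\exp(-\lambda V_1^*(s_1)+\lambda^2H^2/8)$. Take logarithms, use $\log(x+y)\le\log x+y/x$, and apply Lemma A.3:

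$$V_1^*(s_1)-V_1^{\hat\mu,*}(s_1)\le V_1^*(s_1)-\underline V_1(s_1)\le3\kappa H^2+2\Omega .\tag{20}$$

Under (4), the inequality $d_h^{\mu^*,\nu}(s)\le p_h(s)$ gives

$$\Omega\le6\kappa H^2+\frac{32C^*SH\Gamma}n .$$

Under (5), the second part of (18) gives, for each $h$,

$$\sum_{s,a}\frac{d_h^{\mu^*,\nu}(s)\,\mu_h^*(a|s)}{\min_bd_h^\rho(s,a,b)}\le C_{\rm clip}(SA+SM),$$

and therefore

$$\Omega\le\kappa H^2+\frac{1088\,C_{\rm clip}SMH\iota}{\kappa n}.$$

Recall that $\kappa H^2=\epsilon/100$ and $L\asymp\Lambda$. In both cases the right side of (20) is at most $\epsilon/2$ when $c_1$ is large enough. The symmetric argument gives $V_1^{*,\hat\nu}(s_1)-V_1^*(s_1)\le\epsilon/2$. Adding the two bounds completes the proof. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1** (Berry–Esseen). *Let $X$ be a sum of independent centered variables bounded in absolute value by $\beta$, plus an independent centered Gaussian. If $\sigma^2=\mathrm{Var}(X)>0$, then $\sup_t|\mathbb P(X\le\sigma t)-\Phi(t)|\le\beta/\sigma$.*

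*Proof.* For independent centered summands $X_i$, the left side is at most $0.56\sum_i\mathbb E|X_i|^3/\sigma^3$ (Shevtsova, 2010). The bounded terms contribute at most $\beta\sigma^2$ to this sum. Split the Gaussian into $N$ i.i.d. pieces, whose contribution vanishes as $N\to\infty$. ∎

**Lemma B.2** (Sign patterns). *A list of $N\ge d+1$ affine inequalities in $d$ real variables, each strict or weak, has at most $(eN/(d+1))^{d+1}$ truth patterns.*

*Proof.* Replacing weak inequalities by their negations, we may assume that all are strict. The vectors of values of the $N$ affine functions lie in a linear space of dimension at most $d+1$. Their positivity sets have VC dimension at most $d+1$ (Dudley, 1978), and the Sauer–Shelah lemma gives the bound. ∎

**Lemma B.3** (Uniform deviation). *Let $X_1,\dots,X_A$ be independent, and let $I_a(\omega,X_a)\in\{0,1\}$. Suppose that, for every realization, the vector $(I_a(\omega,X_a))_a$ takes at most $e^D$ values as $\omega$ varies. Then for $\iota\ge1$, with probability at least $1-e^{-\iota}$,*

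$$\sup_\omega\Big|\sum_a\big(I_a(\omega,X_a)-\mathbb EI_a(\omega,X_a)\big)\Big|\lesssim\sqrt{A(D+\iota)}.$$

*Proof.* Symmetrization and Massart's finite-class lemma bound the mean of the supremum by $2\sqrt{2A(D+\log2)}$. The bounded differences inequality adds $\sqrt{A\iota/2}$. See Boucheron et al. (2013) for these tools. ∎

**Lemma B.4** (Elementary inequalities). *The following hold.*

- *$e^{y-y^2}\le1+y$ for $|y|\le1/2$.*
- *$1-y+y^2/3\le e^{-y}\le1-y+y^2$ for $|y|\le1$.*
- *$(y-t)_+\le y^2/(4t)$ for all real $y$ and $t>0$.*
- *$\log(e^2y)\le2\sqrt y$ for $y>0$.*
- *(Hoeffding's lemma.) If $Y\in[0,H]$, then $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mathbb EY+\lambda^2H^2/8)$.*
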